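# ALMOST EVERYWHERE CONVERGENCE OF THE PARALLEL RAYLEIGH QUOTIENT ITERATION FOR REAL SYMMETRIC MATRICES WITH DISTINCT EIGENVALUES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The parallel Rayleigh Quotient Iteration applies one Rayleigh quotient step to every column of an orthogonal matrix and then orthogonalises the columns. It uses no deflation and is known to converge locally cubically. We prove that, for every real symmetric matrix with distinct eigenvalues and in exact arithmetic, it converges to a *complete* orthonormal set of eigenvectors from *almost every* initial matrix. No safeguard is added to the algorithm. We do not bound the number of iterations that precede the cubic phase.

We also determine how much orthogonalisation this requires. Consider schemes which, in a fixed pattern, update each of $n$ vectors once per sweep and project vectors off those already updated. The least number of projections per sweep with which such a scheme finds all eigenvectors from almost every $n$-tuple of unit vectors is $n(n-1)/2$.

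## 1. INTRODUCTION

The Rayleigh Quotient Iteration (RQI) for a symmetric matrix $A$ converges cubically near an eigenvector, and it converges from almost every starting vector. The global result rests on the analysis of Parlett and Kahan [5], who used the fact that the residual never increases, and on that of Batterson and Smillie [6]. The global theory of the shifted QR algorithm [7, 8] reaches the remaining eigenvectors by deflation.

Several generalisations of the RQI refine all eigenvectors at once, without deflation. Hüper's parallel RQI [2, 3] updates every column and then orthogonalises. Nikpour, Manton and Mahony [4] orthogonalise after each update. Nikpour, Hüper and Manton [1] replace orthogonalisation by pairwise projections and retain local cubic convergence. They report good global behaviour for some of the earlier algorithms, and regard its possible loss as the cost of their simplification. This leaves two questions. Are the orthogonalising algorithms globally convergent? If so, how much of the orthogonalisation can be removed?

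We answer both for matrices with distinct eigenvalues, the second within a class of projection schemes containing those of [1]. To our knowledge, only local convergence theorems were available for these algorithms. The same is true of the analyses of the Graßmann RQI in [9] and of the refinement methods in [10, 11]. Jacobi methods do converge globally without deflation, but their standard local rate is quadratic.

It is natural to argue by induction over the columns, as is done for power-type methods [12]: once the first columns have converged, the next should behave like an RQI on their orthogonal complement. The difficulty is that the first columns are never exact. The shift of a later column may come close to an eigenvalue that has already been found. The linear solve then amplifies a tiny error without bound, and the orthogonalisation turns it into a displacement of order one. We call this a *resonance*. It destroys the monotonicity of the residual, and it can occur arbitrarily late. Section 3 shows that if the complement converges with order less than two, resonances can trap an open set of vectors forever.

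Our main step is to show that cubic convergence of the earlier columns leaves almost every orbit with only finitely many resonances. A volume argument then replaces the monotonicity of the residual.

*Notation*: Throughout, $A=A^\top\in\mathbb R^{n\times n}$ has distinct eigenvalues and $n\ge2$. All algorithms commute with orthogonal changes of basis, so in proofs $A=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$, with eigenvectors $e_1,\dots,e_n$. We write $x^{(j)}$ for column $j$ of $X$, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. Convergence is understood up to signs, in the distance $d(x,y)=\min_\pm|x\pm y|$; for matrices, $d$ is the largest distance between corresponding columns. A sequence is *cubically small* if it is $O(\exp(-\alpha3^k))$ for some $\alpha>0$. The letters $c,C$ denote positive constants depending only on $A$.

## 2. ALGORITHMS

Let $\rho(x)=x^\top Ax/x^\top x$ and $R(x)=(A-\rho(x)I)^{-1}x$. The RQI step, and its version in terms of the classical adjoint [1, 2], are

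$$r(x)=\frac{R(x)}{|R(x)|},\qquad \widehat r(x)=\frac{\operatorname{adj}(A-\rho(x)I)\,x}{|\operatorname{adj}(A-\rho(x)I)\,x|}.\tag{1}$$

They agree up to sign wherever $r$ is defined, and $\widehat r$ is smooth near each eigenvector. Near $e_a$, a step multiplies the ratio $x_i/x_a$ by $(\lambda_a-\rho)/(\lambda_i-\rho)=O(d(x,e_a)^2)$ for $i\ne a$. Hence

$$d(\widehat r(x),e_a)\le C\,d(x,e_a)^3.\tag{2}$$

Let $\operatorname{gs}$ denote Gram–Schmidt orthonormalisation from left to right. The first algorithm is the parallel RQI of [2, 3].

**Algorithm 2.1** *1. Choose an orthogonal matrix $X_0$.*

*2. For $k=0,1,\dots$ set $X_{k+1}=\operatorname{gs}\big[\widehat r(x_k^{(1)}),\dots,\widehat r(x_k^{(n)})\big]$.*

The second orthogonalises after every update, in the manner of [4], with the order of the columns fixed.

**Algorithm 2.2** *1. Choose an orthogonal matrix $X_0$.*

*2. For $k=0,1,\dots$ do:*

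*(a) Set $X=X_k$.*

*(b) For $i=1,\dots,n$, replace $x^{(i)}$ by $\widehat r(x^{(i)})$ and then $X$ by $\operatorname{gs}(X)$.*

*(c) Set $X_{k+1}=X$.*

We call the passage from $X_k$ to $X_{k+1}$ a *sweep*.

**Theorem 2.1** *Let $A=A^\top$ have distinct eigenvalues. For either algorithm there is an open set of orthogonal matrices $X_0$, of full Haar measure, for which all iterates are defined and converge to an orthogonal matrix $X_*$ of eigenvectors of $A$. For all large $k$,*

$$d(X_{k+1},X_*)\le C\,d(X_k,X_*)^3 .$$

The proof rests on the following result about a single vector confined to a moving subspace.

**Theorem 2.2** *Let $A=A^\top$ have distinct eigenvalues. There is $\varepsilon_*>0$ with the following property. Let $V$ be spanned by $m\ge2$ eigenvectors, let $V_0,V_1,\dots$ be subspaces of dimension $m$, and let $\Pi,\Pi_k$ be the orthogonal projectors onto $V,V_k$. Let $L_k$ be matrices with range in $V_{k+1}$. Suppose that*

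$$\|\Pi_k-\Pi\|\le\varepsilon_k,\qquad\|L_k-\Pi\|\le\varepsilon_k,$$

*where $\varepsilon_k\le\varepsilon_*$ and $(\varepsilon_k)$ is cubically small. Then, for almost every unit vector $x_0\in V_0$, the sequence*

$$x_{k+1}=L_kr(x_k)/|L_kr(x_k)|$$

*is defined for all $k$ and converges to an eigenvector in $V$ with cubically small error.*

We need two lemmas. Call an index $a$ *inner* if $e_a\in V$, and call the other indices *outer*. Let $\Lambda=A|_V$ and let $S_V$ be the unit sphere of $V$. Let $\omega$ be the measure on $S_V$ with density $\prod_a|\xi_a|^{-1}$, the product being over inner indices.

The first lemma concerns the classical RQI, and we claim no novelty for it. To our knowledge, the use of volume expansion for the RQI goes back to [6].

**Lemma 2.1** *On its domain in $S_V$, the map $r$ is injective and multiplies $\omega$ by $3$. Its inverse extends to a map that is smooth on $S_V$ away from the eigenvectors. For $0<\eta\le1/2$,*

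$$\omega\{\xi:\min_a|\xi_a|\ge\eta\}\le C\log^{m-1}(1/\eta).$$

PROOF. If $y=r(\xi)$, then $\xi$ is the normalisation of $(\Lambda-tI)y$, where $t=\rho(\xi)$ satisfies $\sum_ay_a^2(\lambda_a-t)^3=0$. Unless $y$ is an eigenvector, this cubic has strictly negative derivative in $t$. Its real root is then unique and depends smoothly on $y$.

On $S_V$ we have $\nabla\rho=2(\Lambda-\rho I)\xi$, so $\nabla\rho^\top R=2$. For $R$ restricted to $V$ this gives

$$\mathrm DR=(\Lambda-\rho I)^{-1}(I+R\nabla\rho^\top),\qquad\det\mathrm DR=\frac3{\det(\Lambda-\rho I)}.\tag{3}$$

Since $R$ is homogeneous of degree one, the Jacobian of $r$ on $S_V$ is $|\det\mathrm DR|/|R|^m=3\prod_a|y_a/\xi_a|$. Thus $\omega$ is multiplied by $3$.

Finally, where $|\xi_{a_0}|$ is the largest coordinate, use the variables $t_a=\xi_a/\xi_{a_0}$. There $\omega=\prod_{a\ne a_0}dt_a/|t_a|$, and integration over $\eta\le|t_a|\le1$ gives the bound. □

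The second lemma is a crude form of Boole's classical estimate for sums of simple poles, see [13].

**Lemma 2.2** *Let $f_k$ be nonzero rational functions on $\mathbb R^m$ whose numerators and denominators have degree at most $Q^k$. At almost every point,*

$$|\nabla f_k|\le4\sqrt m\,(2Q^2)^k|f_k|\quad\text{for all large }k.$$

PROOF. On almost every line parallel to a given axis, $f_k$ has at most $2Q^k$ complex zeros and poles $\zeta$, counted with multiplicity, and $|f_k'/f_k|\le\sum_\zeta|t-\zeta|^{-1}$. Remove an interval of radius $2^{-k}/(2Q^k)$ about each $\operatorname{Re}\zeta$. The removed length is at most $2^{1-k}$, and elsewhere $|f_k'/f_k|\le4(2Q^2)^k$. Now apply Fubini's theorem and the Borel–Cantelli lemma in each bounded cube, for each axis. □

PROOF OF THEOREM 2.2. We shall choose small constants $\delta$, $\gamma$ and $\varepsilon_*$, in that order.

*Step 1: Coordinates.* The subspace $V_k$ is the graph of a map $Z:V\to V^\perp$ with $\|Z\|=O(\varepsilon_k)$. Also $P=\Pi L_k|_V=I+O(\varepsilon_k)$. We suppress the index $k$ where possible. Write vectors of $V_k$ as $\xi+Z\xi$, and regard $\rho$ as a function of $\xi\in V$. Then

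$$\nabla\rho=\frac2qB(\rho)\xi,\qquad B(t)=\Lambda-tI+Z^\top(A-tI)Z,\qquad q=|\xi|^2+|Z\xi|^2.\tag{4}$$

The iteration becomes $\xi_{k+1}=F_k(\xi_k)$ on $S_V$, where

$$F_k=\frac{PG}{|PG|},\qquad G(\xi)=(\Lambda-\rho I)^{-1}\xi+\sum_{b\text{ outer}}\frac{u_bw_b^\top\xi}{\lambda_b-\rho}.\tag{5}$$

Here $u_b=P^{-1}\Pi L_ke_b$ and $w_b=Z^\top e_b$ are both $O(\varepsilon_k)$.

The map $G$ is rational and homogeneous of degree one. Compare it with (3) at one fixed vector whose Rayleigh quotient is not an eigenvalue. This shows that $\det\mathrm DG\not\equiv0$ if $\varepsilon_*$ is small. So $F_k$ is a local diffeomorphism outside a null set, and preimages of null sets are null. In particular, almost every orbit is defined for all $k$ and avoids any null set prescribed for each time $k$.

*Step 2: Capture.* Near $e_a$, with $a$ inner, (2) gives

$$d(F_k(\xi),e_a)\le C\big(d(\xi,e_a)^3+\varepsilon_k\big).$$

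Choose $\delta$ small enough that this holds within distance $\delta$ and that $C\delta^2\le1/4$. Require $C\varepsilon_*\le\delta/2$. An orbit that comes within $\delta$ of $e_a$ then stays there and converges to $e_a$.

Its rescaled errors $\beta_k=\sqrt{2C}\,d(\xi_k,e_a)$ satisfy $\beta_{k+1}\le\max(\beta_k^3,C'\varepsilon_k)$. Induction from a large index gives $\beta_k\le\exp(-\alpha'3^k)$ for a sufficiently small $\alpha'>0$.

Let $\Omega$ and $\Omega'$ consist of the points of $S_V$ whose distance from every eigenvector exceeds $\delta$ and $\delta/2$, respectively. It remains to show that almost no orbit stays in $\Omega$ forever. Since the eigenvalues are distinct,

$$|(\Lambda-tI)\xi|\ge c\quad(\xi\in\Omega',\ t\in\mathbb R),\qquad|\nabla\rho|\ge c\ \text{ on }\Omega.\tag{6}$$

*Step 3: How much one step can contract.* For an outer index $b$, write $u_bw_b^\top=h\,uw^\top$ with $|u|=|w|=1$ and $0\le h\le C\varepsilon_k^2$. Put

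$$\Delta=\lambda_b-\rho,\qquad\ell=w^\top\xi,\qquad\kappa=h\ell/\Delta .$$

Then $G=\widetilde G+\kappa u$, where $\widetilde G=M(\rho)\xi$ collects the other terms of (5). As for $G$, we have $\det\mathrm D\widetilde G\not\equiv0$. Define

$$z=(\mathrm D\widetilde G)^{-1}u,\qquad v=\Delta w+\ell\,\nabla\rho,\qquad N=\Delta^2+h\,v^\top z .$$

Let $\mathcal G_k$ be the list consisting of

- the coordinates of $\xi$ and the functions $\lambda_i-\rho$, $1\le i\le n$;
- for each outer $b$, the functions $N$ and $N/\ell$ and the first partial derivatives of $N$.

These are homogeneous rational functions on $V$. Their number and degrees are bounded in terms of $n$.

Suppose that $\xi$ and $F_k(\xi)$ lie in $\Omega$, and that for some $0<\tau\le1$,

$$\tau|\nabla g(\xi)|\le|g(\xi)|<\infty\quad\text{for all }g\in\mathcal G_k.\tag{7}$$

We claim that

$$\|\mathrm DF_k(\xi)^{-1}\|\le C\big(1+\varepsilon_k^2/\tau^2\big).\tag{8}$$

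Homogeneity gives $(\mathrm DG)\xi=G$. It follows that

$$\|\mathrm DF_k(\xi)^{-1}\|\le C\,|G|\,\|(I-\xi\xi^\top)(\mathrm DG)^{-1}\|.\tag{9}$$

First suppose that $|\lambda_b-\rho|\ge\gamma$ for every outer $b$. Then $H=(\Lambda-\rho I)G$ satisfies $H=\xi+O(\varepsilon_k^2)$ and $\mathrm DH=I+O(\varepsilon_k^2)$. Since $G/|G|\in\Omega'$, (6) gives $|G|\le C$. Moreover,

$$(\Lambda-\rho I)\mathrm DG=\mathrm DH+G\nabla\rho^\top,\qquad\nabla\rho^\top G=2+O(\varepsilon_k^2).$$

By the Sherman–Morrison formula, $\mathrm DH+G\nabla\rho^\top$ has a bounded inverse. Hence so does $\mathrm DG$, and (8) follows.

Now suppose that $|\Delta|<\gamma$ for some outer $b$, where $\gamma$ is less than half the smallest eigenvalue gap. At $t=\rho$, the matrices $M(t)$ and $B(t)$, their inverses, and their derivatives of each fixed order are bounded independently of $\gamma$. We have

$$\mathrm D\widetilde G=M+M'\xi\nabla\rho^\top,\qquad\theta:=1+\nabla\rho^\top M^{-1}M'\xi=3+O(\varepsilon_k^2).\tag{10}$$

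Thus $(\mathrm D\widetilde G)^{-1}$, $z$ and their first two derivatives are bounded.

Since $\nabla\kappa=hv/\Delta^2$, the Sherman–Morrison formula gives

$$(\mathrm DG)^{-1}=(I-hzv^\top/N)(\mathrm D\widetilde G)^{-1}.$$

With $z^\perp=(I-\xi\xi^\top)z$, inequality (9) becomes

$$\|\mathrm DF_k(\xi)^{-1}\|\le C(1+|\kappa|)\Big(1+\frac{h|v||z^\perp|}{|N|}\Big).\tag{11}$$

The Hessian of $N$ is $2\nabla\rho\nabla\rho^\top+O(\gamma+h)$. By (6), its norm is at least $c$ when $\gamma$ and $\varepsilon_*$ are small. Applying (7) to the partial derivatives of $N$ gives $|\nabla N|\ge c\tau$. Applying it to $N$ and $\Delta$ then gives

$$|N|\ge c\tau^2,\qquad|\Delta|\ge c\tau.\tag{12}$$

If $|\kappa|\le1$, then (8) follows from (11) and (12).

If $|\kappa|>1$, the same estimate would lose one power of $\tau$ too many, and we must use the factor $z^\perp$. Put

$$\varphi=\frac\Delta\ell=\frac h\kappa,\qquad\mu=\nabla\rho^\top z,\qquad\nu=\frac N{h\ell}=\mu+\varphi\,w^\top z+\frac{\ell\varphi^2}h .$$

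Here $|\varphi|<h$ and $|v|\le C|\ell|$. We show that

$$|z^\perp|\le C\big(|\nabla\nu|+|\nu|+|\varphi|\big).\tag{13}$$

Because $\nabla\varphi=-(\nabla\rho+\varphi w)/\ell$, the difference $\nabla\nu-\nabla\mu$ is a multiple of $\nabla\rho+\varphi w$ plus a vector of size $O(|\varphi|)$. The vector $\nabla\mu$ is bounded and $|\nabla\rho|\ge c$. Therefore

$$\operatorname{dist}(\nabla\mu,\mathbb R\nabla\rho)\le|\nabla\nu|+C|\varphi|,\qquad|\mu|\le|\nu|+C|\varphi|.\tag{14}$$

Let $z_0=M^{-1}u$. By (10), $z=z_0-\mu M^{-1}M'\xi$, and hence $\theta\mu=\nabla\rho^\top z_0$. By (4), this is the identity

$$\tfrac12\theta q\mu=\xi^\top B(\rho)M(\rho)^{-1}u .$$

The gradient of the left side is $\frac12\theta q\nabla\mu+O(|\mu|)$. The gradient of the right side is $Bz_0$ plus a multiple of $\nabla\rho$. Since $\nabla\rho$ is parallel to $B\xi$ and $B^{-1}$ is bounded,

$$\operatorname{dist}(z_0,\mathbb R\xi)\le C\big(\operatorname{dist}(\nabla\mu,\mathbb R\nabla\rho)+|\mu|\big).$$

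Together with (14) and $z=z_0+O(|\mu|)$, this proves (13).

By (7), $|\nabla\nu|\le|\nu|/\tau$. By (12), $|\kappa|\le Ch/\tau$. Substituting (13) into (11) now yields

$$\|\mathrm DF_k(\xi)^{-1}\|\le C|\kappa|\Big(1+\frac{|z^\perp|}{|\nu|}\Big)\le C\frac{|\kappa|}\tau+C\frac{h^2|\ell|}{|N|}\le\frac{Ch}{\tau^2}.$$

This completes the proof of (8).

*Step 4: Resonances die out.* Along an orbit, put

$$\sigma_k=\prod_{i<k}\min\big(1,\|\mathrm DF_i(\xi_i)^{-1}\|^{-1}\big).$$

This is a lower bound for the smallest singular value of the derivative of $\xi_0\mapsto\xi_k$. It is positive for almost every orbit.

Let $g\in\mathcal G_k$ be nonzero and homogeneous of degree $p$. Almost every orbit avoids its zeros and poles at time $k$. On $S_V$, the function $g^2$ equals $g^2/|\xi|^{2p}$, which is rational and homogeneous of degree zero. Up to a scalar factor, each map $PG$ is a homogeneous polynomial map of bounded degree. Therefore $\xi_0\mapsto g(\xi_k)^2$ extends to a rational function on $V$, homogeneous of degree zero. For $k\ge1$ its numerator and denominator have degree at most $Q^k$, where $Q$ depends only on $n$.

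Apply Lemma 2.2 to each position in the lists $\mathcal G_k$. By the chain rule, for almost every orbit and all large $k$, the tangential gradient of $g$ at $\xi_k$ has norm at most $C^k\sigma_k^{-1}|g(\xi_k)|$. The radial derivative is $p\,g(\xi_k)$. Identically zero members of the list satisfy (7) trivially. Thus there is a constant $C_1>1$ such that, for almost every orbit, (7) holds at $\xi_k$ for all large $k$ with

$$\tau=\tau_k:=C_1^{-k}\sigma_k .$$

Consider such an orbit that stays in $\Omega$. Put $s_k=\log(1/\tau_k)\ge0$, and choose $\alpha>0$ with $\varepsilon_k^2\le\exp(-\alpha3^k)$ for large $k$. Then (8) gives

$$s_{k+1}\le s_k+C+\max(0,\,2s_k-\alpha3^k).\tag{15}$$

Equivalently,

$$\frac{s_{k+1}}{3^{k+1}}\le\max\Big(\frac13\cdot\frac{s_k}{3^k},\ \frac{s_k}{3^k}-\frac\alpha3\Big)+\frac C{3^{k+1}}.$$

For large $k$, the ratio $s_k/3^k$ falls by at least $\alpha/6$ whenever it exceeds $\alpha/2$. Otherwise the next ratio is at most one third of it plus $o(1)$. Hence $s_k/3^k\to0$.

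The maximum in (15) is therefore eventually zero, and from then on $s_{k+1}\le s_k+C$. Apply (7) to the coordinates and to $\lambda_i-\rho$, using (6). We obtain a constant $C_2$ such that almost every orbit staying in $\Omega$ satisfies, for all large $k$,

$$\xi_k\in\Omega_k:=\Big\{\xi\in\Omega:\ \min_a|\xi_a|\ge\eta_k,\ \min_{1\le i\le n}|\lambda_i-\rho|\ge\eta_k\Big\},\qquad\eta_k=e^{-C_2k}.\tag{16}$$

*Step 5: Volume.* Let $k$ be large and put $W_k=\{\xi\in\Omega_k:F_k(\xi)\in\Omega\}$. Consider a ball in $S_V$ of radius $\eta_k^3$ about a point of $W_k$. On this ball, all denominators $\lambda_i-\rho$ occurring in $G$ and $R$ have modulus at least $\eta_k/2$, and $|R|\ge c$. Consequently $\|\mathrm Dr\|\le C\eta_k^{-2}$, and $F_k-r=O(\varepsilon_k\eta_k^{-C})$ in the $C^1$ norm.

Both maps send the ball into $\Omega'$, where the inverse from Lemma 2.1 has bounded first and second derivatives. On the ball we therefore have

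$$F_k=r\circ\psi_k,\qquad\psi_k:=r^{-1}\circ F_k=\mathrm{id}+O(\varepsilon_k\eta_k^{-C})\quad\text{in }C^1 .$$

This error is eventually smaller than any fixed power of $\eta_k$. Two points of $W_k$ with the same image under $\psi_k$ lie in one such ball. They must coincide, because $\psi_k-\mathrm{id}$ is a contraction there. The coordinates of points of $W_k$ have modulus at least $\eta_k$, so the Jacobian of $\psi_k$ with respect to $\omega$ tends to one uniformly on $W_k$. By Lemma 2.1, for large $k$,

$$\omega(F_k(E))\ge2\,\omega(E)\quad\text{for every measurable }E\subset W_k .$$

Let $E_K$ be the set of points at time $K$ whose orbits satisfy (16) for all $k\ge K$. For large $K$ and all $k\ge K$,

$$2^{k-K}\omega(E_K)\le\omega(\Omega_k)\le Ck^{m-1}.$$

Hence $E_K$ is null, and by Step 1 so is its preimage at time zero. By Step 4, these preimages contain almost all initial points whose orbits stay in $\Omega$. Step 2 now gives the theorem. □

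PROOF OF THEOREM 2.1. In both algorithms the first $j$ columns evolve independently of the rest. They form a point of the Stiefel manifold $\mathrm{St}_j$ of $n\times j$ matrices with orthonormal columns, which we give its invariant measure. A sweep consists of *elementary steps*, each of which updates the columns in some set $T$ and then applies $\operatorname{gs}$.

*Elementary steps are defined almost everywhere.* Let $Y$ have columns $\operatorname{adj}(A-\rho(x^{(i)})I)x^{(i)}$ for $i\in T$, and $x^{(i)}$ otherwise. The analytic function $\det(Y^\top Y)$ is nonzero at matrices of eigenvectors. These meet every component of $\mathrm{St}_j$, so the function is nonzero almost everywhere.

*Preimages of null sets are null.* We use induction on $j<n$. Write $X=[U,x]$, and let $Y'$ be the first $j-1$ columns of $Y$. Put $J=\mathrm DR(x)$ if $j\in T$, and $J=I$ otherwise. For fixed $U$, the map from $x$ to the new column $j$ is a local diffeomorphism of spheres whenever

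$$\det\begin{bmatrix}J&Y'\\U^\top&0\end{bmatrix}\ne0 .$$

Indeed, this condition says that $J$ maps no nonzero vector orthogonal to $U$ into the range of $Y'$.

The determinant is rational in $X$. By (3), it is nonzero if $U$ consists of eigenvectors and $\rho(x)$ is not an eigenvalue. Such an $x$ exists because $j<n$. Since $\mathrm{St}_j$ is connected, the determinant is nonzero almost everywhere. A null subset of $\mathrm{St}_j$ has null fibres over almost every point of $\mathrm{St}_{j-1}$. The induction hypothesis and Fubini's theorem therefore show that its preimage is null. The case $j=n$ follows, because the last column is determined by the others up to sign.

*Convergence.* We prove by induction on $j<n$ that, for almost every initial point of $\mathrm{St}_j$, the columns converge to distinct eigenvectors with cubically small error. For $j=0$ there is nothing to prove.

Fix an initial $U\in\mathrm{St}_{j-1}$ with this property, and let $V$ be the orthogonal complement of its limit. Let $x_k$ be column $j$ just before its update in sweep $k$. Let $V_k$ be the complement of the first $j-1$ columns at that moment. Then $x_{k+1}$ is a normalisation of $L_k\widehat r(x_k)$. Here $L_k$ is the product of the at most $n$ projectors that $\operatorname{gs}$ applies to column $j$ between its two updates. Its range lies in $V_{k+1}$, and both $\|L_k-\Pi\|$ and $\|\Pi_k-\Pi\|$ are cubically small. These matrices depend only on $U$.

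Call $U$ *settled* if its whole orbit, including intermediate steps, lies within a sufficiently small fixed distance of its limit. For settled $U$, Theorem 2.2 applies. Moreover, $x_0$ is the normalised image of the initial column under an invertible linear map between two subspaces close to $V$. By Fubini's theorem, the pairs $[U,x]$ with $U$ settled for which the assertion fails form a null set. Almost every other failing pair enters this set after finitely many sweeps. All failing pairs therefore form a null set, which completes the induction. The last column then converges as well.

*Rate and openness.* Near an orthogonal matrix of eigenvectors, $\operatorname{gs}$ is Lipschitz, and column $i$ of its output depends only on the first $i$ input columns. So (2), applied column by column, gives the cubic estimate for both algorithms. Each limit thus attracts a neighbourhood. A sweep is continuous on its open domain, so the set of successful initial matrices is open. □

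**Remark 2.1** *The proof also covers the iteration of only $p<n$ columns, which almost always converge to $p$ distinct eigenvectors. The argument uses the full cubic order of the RQI. According to (15), a resonance can triple $s_k$, and the term $\alpha3^k$ grows just fast enough to overcome this.*

We now turn to the amount of orthogonalisation. A *projection scheme* acts on the product of spheres $\mathcal S=(S^{n-1})^n$ by repeating a fixed list of operations. The list contains each update $x^{(i)}\leftarrow\widehat r(x^{(i)})$ exactly once. Its other entries are projections

$$x^{(j)}\leftarrow\frac{(I-x^{(i)}x^{(i)\top})x^{(j)}}{|(I-x^{(i)}x^{(i)\top})x^{(j)}|},\qquad j\ne i,$$

each placed after the update of column $i$. The two algorithms of [1] are projection schemes with $n(n-1)$ and $n$ projections. Algorithm 2.1, carried out by modified Gram–Schmidt, is one with $n(n-1)/2$.

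**Theorem 2.3** *Let $A=A^\top$ have distinct eigenvalues. Algorithm 2.1 converges to a complete orthonormal set of eigenvectors from almost every point of $\mathcal S$. For every projection scheme with fewer than $n(n-1)/2$ projections, there is a nonempty open subset of $\mathcal S$ from which two columns converge to the same eigenvector.*

PROOF. By (3), the columnwise RQI step takes the product measure on $\mathcal S$ to an absolutely continuous measure. By rotation invariance, $\operatorname{gs}$ takes the product measure to Haar measure. The first assertion now follows from Theorem 2.1.

For the second, there are two columns neither of which is ever projected off the other. Let $X_*$ have the same eigenvector in these two positions, and distinct further eigenvectors elsewhere. Every operation in the list is smooth near $X_*$ and fixes it up to signs.

Start a sweep at a small distance $\eta$ from $X_*$. All errors remain $O(\eta)$ during the sweep. By (2), a column has error $O(\eta^3)$ after its update. It keeps this accuracy, because it is only projected off updated columns. Hence $X_*$ attracts a neighbourhood. □

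## 3. EXAMPLES

The first example shows that Theorem 2.2 is false if we only assume $\varepsilon_k\to0$. Let $f_1,f_2,f_3$ be an orthonormal basis of $\mathbb R^3$, and let

$$Af_1=f_2,\qquad Af_2=f_1,\qquad Af_3=0 .$$

The eigenvalues are $-1,0,1$. Take $V=\operatorname{span}(f_1,f_2)$ and $0<\varepsilon_k\le1/2$. For even $k$ let $V_k=\operatorname{span}(f_1+\varepsilon_kf_3,\,f_2)$, and write $x_k$ as a multiple of $f_1+\varepsilon_kf_3+t_kf_2$. For odd $k$ exchange $f_1$ and $f_2$. Put $L_k=\Pi_{k+1}$ and $h_k=\varepsilon_k\varepsilon_{k+1}$. Direct calculation gives

$$t_{k+1}=\frac{(1+\varepsilon_{k+1}^2)\,\rho\,(t_k+\rho)}{\rho(1+\rho t_k)-h_k(1-\rho^2)},\qquad\rho=\frac{2t_k}{1+\varepsilon_k^2+t_k^2}.\tag{17}$$

With exact deflation we would have $h_k=0$ and $t_{k+1}\approx3t_k$, which is the instability found by Parlett and Kahan. Here, instead, $0<|t_k|\le h_k/11$ implies $0<|t_{k+1}|\le11t_k^2/h_k$. The inequality

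$$\log\frac1{|t_k|}\ge\sum_{i\ge k}2^{k-i}\log\frac{11}{h_i}$$

therefore passes from $k$ to $k+1$. If the sum is finite, the inequality holds at $k=0$ for all sufficiently small $t_0\ne0$. These orbits alternate between neighbourhoods of $f_1$ and $f_2$ and never converge. The sum is finite when $\varepsilon_k$ decays geometrically, and even when $\varepsilon_k=\exp(-\alpha\beta^k)$ with $1<\beta<2$.

The second example shows that the failure in Theorem 2.3 can occur from orthogonal starting matrices. Take the cheaper algorithm of [1], which after each update projects only the cyclically next column, and the test matrix $A=\operatorname{diag}(1,2,9,10,11)$ used there. Let $f=(\sqrt7e_1+e_3)/\sqrt8$ and

$$X_0=\Big[\frac{e_2+f}{\sqrt2},\ e_4,\ \frac{e_2-f}{\sqrt2},\ \frac{e_1-\sqrt7e_3}{\sqrt8},\ e_5\Big].\tag{18}$$

This matrix is orthogonal. Columns 1 and 3 have Rayleigh quotient $2$, so $\widehat r$ sends both to $\pm e_2$. Along this orbit no projection changes any column, and column 4 converges to $e_3$. The limit $[e_2,e_4,e_2,e_3,e_5]$ attracts a neighbourhood, by the proof of Theorem 2.3. By continuity, the algorithm misses $e_1$ from an open set of orthogonal matrices. This confirms the poor global behaviour observed in [1].

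## 4. DISCUSSION

For a real symmetric matrix with distinct eigenvalues, both the cubic rate and the almost everywhere convergence of the RQI carry over to the full set of eigenvectors, without deflation. Among projection schemes, almost everywhere convergence on $\mathcal S$ requires every pair of columns to meet once per sweep, and one Gram–Schmidt pass achieves it. This is half the number of projections used by the first algorithm of [1].

The results are for exact arithmetic and give no bound on the length of the transient. Multiple eigenvalues are not covered, since a resonance then need not have rank one. We also leave open the global behaviour of the first algorithm of [1]. It projects in both directions, so its leading columns do not evolve independently of the others.
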